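# Uniformly Calibrated Contrastive Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive objectives train a log-linear model by comparing each observed label with fixed sets of alternatives. They are consistent when these sets connect the label space, but they can degrade without limit as the interactions in the model grow. We ask which objectives never degrade, in the sense that their regret bounds the log-likelihood regret with one constant for all parameter values. We give a necessary and sufficient geometric condition for every finite log-linear model. For Markov random fields on $n$ nodes, we determine the best constant of every objective up to a factor of $n$, and exactly for pairwise objectives, where it is the reciprocal of the least weight on an edge of the marginal polytope. In particular, comparing labels that differ on a connected set of nodes gives constant one, on every graph and at every temperature. We derive finite-sample bounds with no dependence on the size of the parameters, and lower bounds on the cost of such objectives.

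## 1. Introduction

A contrastive objective avoids the partition function of a log-linear model by normalizing over chosen sets of labels. Pseudo-likelihood (PL) (Besag, 1975) uses sets that vary at a single node. Vickrey et al. (2010) allow arbitrary sets and prove consistency when the sets *span* the label space, meaning that any two labels are joined by a chain of overlapping sets.

They also give an example in which spanning is not enough. On a strongly coupled binary chain, PL spans but estimates the bias parameter badly. One extra comparison, between the all-zero and all-one labels, repairs it.

This raises a natural question. *When have enough comparisons been added, so that no parameter value will call for another repair?* We call an objective *uniformly calibrated* if its regret bounds the Kullback–Leibler divergence with one constant over the whole parameter space. Koehler et al. (2023) identified this constant for PL with the constant of approximate tensorization of entropy. The bounds we know for Markov random fields (MRFs) assume weak dependence or deteriorate with the size of the potentials.

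We answer the question for all finite log-linear models. Rank the feature vectors by score. An objective is uniformly calibrated exactly when, in every such ranking, each vector that is affinely independent of those above it is compared with one of them (Theorem 1).

For MRFs and matroids we also find the constant. If $W$ is the least weight covering an edge of the marginal polytope, the constant lies between $1/W$ and $n/W$, and it equals $1/W$ for pairwise objectives (Theorem 2). This gives a finite-sample guarantee that holds at all parameter values (Theorem 3). Without such structure, the constant can be exponentially larger than $1/W$ (Theorem 4).

Finally, we return to the chain. The repair of Vickrey et al. is sufficient for all parameter values when the chain has even length, and insufficient when it has odd length.

## 2. Contrastive Regret

Let $\mathcal Y$ be a set of $N$ labels and $f:\mathcal Y\to\mathbb R^R$ a non-constant feature map. The model is $P_\theta(y)\propto e^{\theta^Tf(y)}$, with $\theta\in\mathbb R^R$. We write $\mathcal F=f(\mathcal Y)$; its convex hull is the *marginal polytope*.

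A contrastive objective $C$ consists of finitely many *sub-objectives*. Each is a set $S_j\subseteq\mathcal Y$ of at least two labels, with a weight $w_j>0$. On data $D=(y^1,\dots,y^m)$ we maximize

$$C(\theta;D)=-\sum_i\ell(\theta;y^i),\qquad \ell(\theta;y)=-\sum_{j:\,y\in S_j}w_j\log P_\theta(y\mid S_j).$$

All our objectives are *static*: the sets and weights depend on neither the data nor $\theta$. We use three summaries of $C$:

$$W_{ab}=\sum_{j:\,a,b\in S_j}w_j,\qquad L=\max_y\sum_{j:\,y\in S_j}w_j,\qquad k=\max_j|S_j|.$$

If labels come from $P$, the excess expected loss from using $Q$ in place of $P$ is the *regret*

$$\Gamma(P\|Q)=\sum_jw_jP(S_j)\,\mathrm{KL}\big(P(\cdot\mid S_j)\,\|\,Q(\cdot\mid S_j)\big).$$

For log-likelihood, the regret is $\mathrm{KL}(P\|Q)$ itself.

**Definition 1.** *The calibration constant $K(C)$ is the least $K$ such that*

$$\mathrm{KL}(P\|P_\theta)\le K\,\Gamma(P\|P_\theta)$$

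*for all $\theta$ and all $P$ in the model, and is infinite if there is none. The constant $K^+(C)\ge K(C)$ is defined in the same way with $P$ arbitrary. We call $C$ uniformly calibrated if $K(C)<\infty$.*

### 2.1. Related Quantities

For a nonnegative measure $\nu$, not necessarily normalized, and a function $g\ge0$, let

$$\mathrm{Ent}_\nu(g)=\inf_{s>0}\sum_y\nu(y)\Big[g(y)\log\frac{g(y)}s-g(y)+s\Big].\tag{1}$$

The best $s$ is the $\nu$-mean of $g$. As an infimum of nonnegative linear functions of $\nu$, entropy is homogeneous, superadditive and monotone in $\nu$. It is convex in $g$, because the bracket is jointly convex in $(g,s)$.

Write $Q|S$ for the unnormalized restriction of $Q$ to $S$. With $g=P/Q$,

$$\mathrm{KL}(P\|Q)=\mathrm{Ent}_Q(g),\qquad \Gamma(P\|Q)=\sum_jw_j\,\mathrm{Ent}_{Q|S_j}(g).$$

Two limits of Definition 1 will be useful. Let $\mathrm{Var}_\nu(h)=\min_s\sum_y\nu(y)(h(y)-s)^2$. Taking $Q=P_\theta$, $P\propto Qe^{\epsilon h}$ and $\epsilon\to0$ gives

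$$\mathrm{Var}_Q(h)\le K\sum_jw_j\,\mathrm{Var}_{Q|S_j}(h)\tag{2}$$

for every $h$ that is affine in $f$. With $K^+$ in place of $K$, this holds for every $h$. Next, if $y$ is the only label at some vertex of the marginal polytope, letting $P$ tend to the point mass at $y$ gives

$$-\log P_\theta(y)\le K\,\ell(\theta;y).\tag{3}$$

Asymptotic efficiency does not detect uniform calibration. In a saturated model, every spanning objective returns the maximum-likelihood estimate once all labels have been observed (Vickrey et al., 2010, Theorem 1). The difficulty is that this can take arbitrarily many examples.

## 3. Characterizing Calibration

We now state the condition that replaces spanning and show that it is equivalent to uniform calibration. In this section, $\lesssim$ hides constants that depend only on $\mathcal Y$, $f$ and $C$.

### 3.1. General Features

Two vectors in $\mathcal F$ are *linked* if they are the feature vectors of labels $a,b$ with $W_{ab}>0$. A parameter $\theta$ is *generic* if the scores $\theta^Tz$, $z\in\mathcal F$, are distinct.

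**Definition 2.** *$C$ spans from above if the following holds for every generic $\theta$. Each $z\in\mathcal F$, other than the top-scoring one, either lies in the affine hull of the higher-scoring vectors or is linked to one of them.*

Intuitively, a vector outside that affine hull carries a new probability ratio. The condition asks that this ratio be constrained without passing through less probable labels, which may never appear in the data.

**Lemma 1.** *Suppose $C$ spans from above. There is $c>0$ with the following property. Let $\theta$ be generic, let $\delta$ be an affine function vanishing at the top-scoring vector, and let $z\in\mathcal F$ and $0<\epsilon\le|\delta(z)|$. Then there are linked vectors $z',z''$, both scoring at least as high as $z$, with*

$$|\delta(z')|\le\epsilon\qquad\text{and}\qquad|\delta(z')-\delta(z'')|\ge c\epsilon.$$

*Proof.* Since $\mathcal F$ is finite, there is $\Lambda\ge2$ such that any point of $\mathcal F$ in the affine hull of a subset of $\mathcal F$ is an affine combination of that subset with absolute coefficients summing to at most $\Lambda$.

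Rank the vectors as $z_1,z_2,\dots$, with $z=z_r$. Let $i$ be the first index with $|\delta(z_i)|\ge\epsilon\Lambda^{i-r}$, so that $2\le i\le r$. All earlier vectors have $|\delta|<\epsilon\Lambda^{i-1-r}$, so $z_i$ is outside their affine hull. It is therefore linked to an earlier $z'$. Take $z''=z_i$ and $c=\Lambda^{-N}$. ∎

Put $\rho(x)=\min(x^2,|x|)$ and $\psi(x)=x-1+e^{-x}$. Then $\psi\ge\rho/3$ everywhere, and $\psi\le\rho$ on $[-1,\infty)$.

**Lemma 2.** *Let $P,Q$ be positive distributions, $g=P/Q$ and $u=\log g$. If $a\ne b$ and $W_{ab}>0$, then $\Gamma(P\|Q)/W_{ab}$ is at least each of the following:*

*i.* $\ \tfrac12\min(Q(a),Q(b))\big(\sqrt{g(a)}-\sqrt{g(b)}\big)^2$;

*ii.* $\ \tfrac1{12}\min(P(a),P(b))\,\rho(u(a)-u(b))$;

*iii.* $\ P(a)\log\frac{Q(b)}{Q(a)}-(P(a)+P(b))\log2$.

*Proof.* By monotonicity, it suffices to bound $\mathrm{Ent}_{Q|\{a,b\}}(g)$ from below.

For (i), the bracket in (1) is at least $(\sqrt g-\sqrt s)^2$; now minimize over $s$.

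For (ii), the summand in (1) equals $P(y)\psi(u(y)-\log s)$. One of the two arguments of $\psi$ has size at least $|u(a)-u(b)|/2$.

For (iii), write the entropy as $P(a)+P(b)$ times a binary KL divergence. That divergence is a cross-entropy minus a Shannon entropy of at most $\log 2$. Keep only the term of the cross-entropy belonging to $a$. ∎

**Theorem 1.** *A contrastive objective is uniformly calibrated if and only if it spans from above. If it does not, the constant needed in (2) grows exponentially along some ray in parameter space.*

*Proof. Necessity.* Suppose Definition 2 fails at $\theta$ and $z=f(y)$. Choose $h$ affine in $f$, equal to $1$ at $z$ and $0$ at all higher-scoring vectors. Let $Q=P_{\beta\theta}$ with $\beta>0$. For any set $S$,

$$\mathrm{Var}_{Q|S}(h)=\sum_{\{a,b\}\subseteq S}\frac{Q(a)Q(b)}{Q(S)}\,(h(a)-h(b))^2.$$

Pairing $y$ with a most probable label gives $\mathrm{Var}_Q(h)\ge Q(y)/N$.

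On the other hand, each coefficient above is at most $\min(Q(a),Q(b))$. Any pair within a sub-objective on which $h$ differs has a member scoring strictly below $z$. So the sum on the right of (2) is $O(e^{-\gamma\beta}Q(y))$ for some $\gamma>0$.

*Sufficiency.* Let $P=P_{\theta^*}$ and $Q=P_\theta$. By continuity we may assume that both parameters are generic. Let $y^*$ be a most probable label under $P$, and put $z^*=f(y^*)$ and $\delta(y)=u(y)-u(y^*)$. The function $\delta$ is affine in $f$.

Lemma 1, applied to $\theta^*$ with $\epsilon=|\delta(y)|$, and Lemma 2(ii) give

$$P(y)\,\rho(\delta(y))\lesssim\Gamma\qquad\text{for all }y.\tag{4}$$

The point $z^*$ is a vertex of the marginal polytope. Fix a vector $v$, depending only on this vertex, with $v^T(z^*-z)\ge1$ for all other $z\in\mathcal F$. Define

$$t=\max_{z\ne z^*}\frac{\theta^T(z-z^*)}{v^T(z^*-z)}.$$

The parameter $\theta+\tau v$ ranks $z^*$ first whenever $\tau>t$, and it is generic for all but finitely many $\tau$.

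*Case $t\ge2$.* For $\tau$ slightly above $t$, the second-ranked vector $z$ attains the maximum defining $t$. By Definition 2 it is linked to $z^*$, say through labels $a,b$ with $f(a)=z^*$ and $f(b)=z$. We have $\log(Q(b)/Q(a))\ge t$ and $P(a)\ge\max(P(b),1/N)$. Lemma 2(iii) gives $\Gamma\gtrsim t-2\log2\gtrsim t$.

By the definition of $t$, we also have $-\log Q(y^*)\lesssim t$. Using (4),

$$\mathrm{KL}(P\|Q)=u(y^*)+\sum_yP(y)\delta(y)\le-\log Q(y^*)+1+\sum_yP(y)\rho(\delta(y))\lesssim\Gamma.$$

*Case $t<2$.* Taking $s=g(y^*)$ in (1) gives

$$\mathrm{KL}(P\|Q)\le\sum_yP(y)\psi(\delta(y)).$$

Terms with $\delta(y)\ge-1$ are controlled by (4). A term with $\delta(y)<-1$ is at most $P(y)e^{-\delta(y)}=Q(y)g(y^*)$.

To bound such a term, choose $\tau\in(2,3)$ with $\theta'=\theta+\tau v$ generic. Then $\theta'$ ranks $z^*$ first, and $P_{\theta'}$ is within a constant factor of $Q$ at every label. Lemma 1, applied to $\theta'$ with $\epsilon=1$, gives labels $a,b$ with

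$$W_{ab}>0,\qquad Q(a),Q(b)\gtrsim Q(y),\qquad|\delta(a)|\le1,\qquad|\delta(a)-\delta(b)|\ge c.$$

Since $g=g(y^*)e^\delta$, Lemma 2(i) gives $Q(y)g(y^*)\lesssim\Gamma$. Summing over $y$ completes the proof. ∎

### 3.2. Indicator Features

Suppose now that the labels have distinct feature vectors in $\{0,1\}^R$, so that every label is a vertex. Two labels are *adjacent* if they are the ends of an edge of the marginal polytope. Define

$$W=\min\{W_{ab}:a,b\text{ adjacent}\}.$$

**Corollary 1.** *For such a model, $K(C)\ge1/W$, and $C$ is uniformly calibrated if and only if $W>0$.*

*Proof.* Every non-optimal vertex of a polytope has a better neighbor. So if $W>0$, then $C$ spans from above.

For the lower bound, let $\theta_0^Tf$ be maximized exactly at the adjacent labels $a,b$. Put $P=P_{\beta\theta_0+v}$ and $Q=P_{\beta\theta_0+v'}$, and let $\beta\to\infty$. By the choice of $v$ and $v'$, these converge to any two prescribed positive distributions on $\{a,b\}$, while $P/Q$ stays bounded. Only the sets containing both labels contribute in the limit, so $\Gamma/\mathrm{KL}\to W_{ab}$. ∎

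When $W_{ab}=0$, the losses of $Q$ at $a$ and at $b$ both tend to zero in this construction. For any fixed sample size, the data lie in $\{a,b\}$ with probability tending to one. The objective then has arbitrarily good solutions with any ratio $Q(a)/Q(b)$. Hence no sample size makes all near-optimal solutions accurate for every true parameter.

## 4. The Role of the Weights

Theorem 1 gives no useful bound on the constant. We now show that the lower bound $1/W$ is close to the truth for two classes of models.

An *MRF model of size $n$* has $n$ discrete nodes and a collection of factors, including all single nodes. There is an indicator feature for each factor and each of its joint values. Some joint values may be forbidden, so independent sets and matchings are included. Two nodes are neighbors in the graph $G$ if they share a factor.

A *matroid model of size $n$* has as labels the bases of a matroid of rank $n$, with an indicator feature for each element. Two bases are adjacent exactly when they differ by one exchange.

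In an MRF model, *two labels are adjacent exactly when the nodes on which they differ form a connected set in $G$*. To see this, suppose that $a$ and $b$ differ on a connected set, and reward each factor for agreeing with $a$ or with $b$. Only $a$ and $b$ collect every reward.

Conversely, each factor meets at most one component of the disagreement set. Exchanging the values of $a$ and $b$ on one component therefore gives allowed labels $a',b'$ with

$$f(a)+f(b)=f(a')+f(b').\tag{5}$$

If there are several components, this is a different pair of labels, so $a$ and $b$ are not adjacent.

### 4.1. Sharp Constants

Our plan is to break the entropy into pieces supported on adjacent pairs, without using any label too heavily. The first step is an explicit form of an argument of Ordentlich & Polyanskiy (2022).

**Lemma 3.** *For any measure $\mu$ on a finite set and any $g\ge0$, there are measures $\mu_e$, one supported on each pair $e$, with $\sum_e\mu_e\le\mu$ and $\mathrm{Ent}_\mu(g)=\sum_e\mathrm{Ent}_{\mu_e}(g)$.*

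*Proof.* Let $\bar g$ be the mean of $g$, and let

$$M=\sum_s\mu(s)(g(s)-\bar g)_+=\sum_t\mu(t)(\bar g-g(t))_+.$$

If $M=0$, the entropy is zero. Otherwise, for $g(s)>\bar g>g(t)$, put

$$\mu_{st}(s)=\frac{\mu(s)\mu(t)(\bar g-g(t))}M,\qquad\mu_{st}(t)=\frac{\mu(s)\mu(t)(g(s)-\bar g)}M.$$

All other pairs get the zero measure. Under each nonzero $\mu_{st}$ the mean of $g$ is $\bar g$, and these measures sum to $\mu$ wherever $g\ne\bar g$. The identity follows from (1). ∎

**Lemma 4.** *Let $Q=P_\theta$ in an MRF or matroid model of size $n$, and let $g\ge0$. There are measures $\nu_e$, one supported on each adjacent pair $e$, such that*

$$\nu_e\le Q,\qquad\sum_e\nu_e\le nQ,\qquad\mathrm{Ent}_Q(g)\le\sum_e\mathrm{Ent}_{\nu_e}(g).$$

*Proof. MRF models.* We use induction on $n$, allowing $Q$ to be unnormalized. The case $n=0$ is trivial.

Let $\mu(s)=Q(y_1=s)$, and let $\bar g(s)$ be the mean of $g$ given $y_1=s$. Values with $\mu(s)=0$ are discarded. The chain rule says

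$$\mathrm{Ent}_Q(g)=\mathrm{Ent}_\mu(\bar g)+\sum_s\mathrm{Ent}_{Q|\{y_1=s\}}(g).$$

By induction, the last sum is covered by adjacent pairs that agree at node 1, with total measure at most $(n-1)Q$. It remains to cover the first term by adjacent pairs that differ at node 1, with total measure at most $Q$. The two collections of pairs are disjoint, so this also gives $\nu_e\le Q$.

Apply Lemma 3 to $\mu$ and $\bar g$, obtaining measures $\mu_{st}$. For each pair $\{s,t\}$, draw $a\sim Q(\cdot\mid y_1=s)$ and $c\sim Q(\cdot\mid y_1=t)$ independently. Exchange their values on the component of their disagreement set that contains node 1. Let $b$ and $c'$ be the labels obtained from $a$ and $c$, respectively.

The map $(a,c)\mapsto(c',b)$ is an involution of $\{y_1=s\}\times\{y_1=t\}$. By (5), it preserves the product measure. Hence $b\sim Q(\cdot\mid y_1=t)$. Moreover, $a$ and $b$ differ on a connected set, so they are adjacent.

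Let $\pi$ be the law of $(a,b)$, and define

$$\nu_{ab}(a)=\pi(a,b)\,\mu_{st}(s),\qquad\nu_{ab}(b)=\pi(a,b)\,\mu_{st}(t).$$

The vector $(\bar g(s),\bar g(t))$ is the $\pi$-average of $(g(a),g(b))$. By convexity and homogeneity,

$$\mathrm{Ent}_{\mu_{st}}(\bar g)\le\sum_{a,b}\mathrm{Ent}_{\nu_{ab}}(g).$$

The total measure placed on a label $a$ with $a_1=s$ is $Q(a\mid y_1=s)\sum_t\mu_{st}(s)\le Q(a)$, as required.

*Matroid models.* The distribution $Q$ is strongly log-concave (Anari et al., 2018). For such distributions on sets of size $n\ge2$, deleting a uniformly random element contracts KL divergence from $Q$ by a factor $1-1/n$ (Cryan et al., 2021, Lemma 11). By the chain rule, this is the inequality

$$\mathrm{Ent}_Q(g)\le\sum_I\mathrm{Ent}_{Q|T_I}(g).$$

Here $I$ ranges over independent sets of size $n-1$, and $T_I$ is the set of bases containing $I$. For $n=1$ the inequality is trivial.

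Now apply Lemma 3 to each $Q|T_I$. Bases in the same $T_I$ are adjacent, each basis lies in $n$ of these sets, and two bases share at most one. ∎

**Theorem 2.** *In an MRF or matroid model of size $n$, every contrastive objective satisfies*

$$\frac1W\le K(C)\le K^+(C)\le\frac{\min(n,\,k-1)}W.$$

*In particular, $K(C)=K^+(C)=1/W$ when all sub-objectives are pairs.*

*Proof.* The lower bound is Corollary 1. Let $\kappa=\min(n,k-1)$ and $g=P/Q$, and take the measures of Lemma 4. Each label belongs to at most $k-1$ pairs inside $S_j$. Together with the first two conclusions of the lemma, this gives $\sum_{e\subseteq S_j}\nu_e\le\kappa\,Q|S_j$.

By superadditivity and monotonicity,

$$\sum_{e\subseteq S_j}\mathrm{Ent}_{\nu_e}(g)\le\kappa\,\mathrm{Ent}_{Q|S_j}(g).$$

Multiplying by $w_j$ and summing gives

$$W\,\mathrm{KL}(P\|Q)\le\sum_eW_e\,\mathrm{Ent}_{\nu_e}(g)\le\kappa\,\Gamma(P\|Q).\qquad∎$$

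The factor $n$ is tight up to a factor of two. Take $n$ independent bits, and let $S_j$ contain the labels with $j$ or $j+1$ ones, for $0\le j<n$. Unit weights give $W=1$. At $\theta=0$, with $h$ the number of ones, the left side of (2) is $n/4$ and the sum on the right is at most $1/2$. Hence $K\ge n/2$.

Let $C_{\rm adj}$ be the objective with one unit-weight sub-objective for each adjacent pair. Applying Theorem 2 to it gives the following inequality.

**Corollary 2.** *For every MRF $Q$ and every distribution $P$ on its support,*

$$\mathrm{KL}(P\|Q)\le\sum_{\{a,b\}}P(\{a,b\})\,\mathrm{KL}\big(P(\cdot\mid\{a,b\})\,\|\,Q(\cdot\mid\{a,b\})\big),$$

*where the sum is over pairs of allowed labels that differ on a connected set. If the coefficient of any one term is reduced, the inequality fails for some $P$ and some choice of potentials.*

For independent bits, this is the classical tensorization of entropy. For a single node and a point mass $P$, it is the one-vs-each bound of Titsias (2016).

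The upper bound in Theorem 2 holds for every choice of potentials. It therefore survives parameter tying, and it applies to conditional random fields one input at a time.

The same proof covers objectives that corrupt the label through a channel $T$ and then predict it from the corrupted copy. Their regret is $\Gamma_T=\mathrm{KL}(P\|Q)-\mathrm{KL}(PT\|QT)$.

**Corollary 3.** *In an MRF or matroid model of size $n$, suppose that $\Gamma_T\ge\omega\,\mathrm{KL}$ whenever $P\ll Q$ are supported on one adjacent pair. Then $\Gamma_T\ge(\omega/n)\,\mathrm{KL}$ for every $P$ and every $Q=P_\theta$.*

*Proof.* Write $T_x(y)=T(x\mid y)$. The chain rule gives $\Gamma_T=\sum_x\mathrm{Ent}_{T_x\cdot Q}(g)$. By Lemma 4 and homogeneity,

$$n\Gamma_T\ge\sum_e\sum_x\mathrm{Ent}_{T_x\cdot\nu_e}(g)\ge\omega\sum_e\mathrm{Ent}_{\nu_e}(g)\ge\omega\,\mathrm{KL}(P\|Q).\qquad∎$$

### 4.2. Finite Data

A bound on $K^+$ gives a sample complexity with no restriction on the size of either the true or the fitted parameters. We use the bracketing method for likelihoods (Wong & Shen, 1995).

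**Theorem 3.** *There is an absolute constant $A$ such that the following holds for every model and every objective with $K^+<\infty$. Draw $m\ge2$ independent examples from any $P_{\theta^*}$. With probability at least $1-\alpha$, every $\theta$ with $C(\theta;D)\ge C(\theta^*;D)-L$ satisfies*

$$\mathrm{TV}(P_{\theta^*},P_\theta)^2\le A\,K^+L\;\frac{R\log(mN)+\log(1/\alpha)}m.$$

*Proof.* Write $P=P_{\theta^*}$, and define

$$B_j(\theta)=\sum_{a\in S_j}\sqrt{P(a\mid S_j)P_\theta(a\mid S_j)},\qquad H(\theta)=\sum_jw_jP(S_j)(1-B_j(\theta)).$$

Apply (2), with $K^+$, to $h=\sqrt{P/P_\theta}$. The left side is $1-(\sum_y\sqrt{P(y)P_\theta(y)})^2$, which is at least $\mathrm{TV}^2$. The $j$th variance on the right is $P(S_j)(1-B_j^2)$. Hence $\mathrm{TV}^2\le2K^+H(\theta)$, and it remains to bound $H$.

Let $\eta=m^{-2}$ and $\tau=\lceil\log(N/\eta)\rceil$. Partition parameter space according to the signs, in $\{-,0,+\}$, of the functions

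$$\theta^T(f(b)-f(a))-i\eta,\qquad a,b\in\mathcal Y,\quad i\in\mathbb Z,\quad|i|\le\tau/\eta.$$

Any $M$ affine functions on $\mathbb R^R$ have at most $(2M+1)^R$ sign patterns. So the number $J$ of cells satisfies $\log J=O(R\log(mN))$.

Fix a cell, and let $U_j(a)$ be the supremum of $P_{\theta'}(a\mid S_j)$ over it. Take $\theta,\theta'$ in the cell. If $\theta'^T(f(b)-f(a))\ge\tau$ for some $b\in S_j$, then $P_{\theta'}(a\mid S_j)\le\eta/N$. Otherwise, every $b\in S_j$ satisfies

$$e^{\theta^T(f(b)-f(a))}\le e^\eta e^{\theta'^T(f(b)-f(a))}+\eta/N,$$

and summing over $b$ gives $P_{\theta'}(a\mid S_j)\le(1+3\eta)P_\theta(a\mid S_j)$. Thus $U_j$ exceeds $P_\theta(\cdot\mid S_j)$ by a total of at most $4\eta$. By Cauchy–Schwarz,

$$\sum_{a\in S_j}\sqrt{P(a\mid S_j)U_j(a)}\le B_j(\theta)+2/m.$$

Now define

$$X(y)=\prod_{j:\,y\in S_j}\Big(\frac{U_j(y)}{P(y\mid S_j)}\Big)^{w_j/(2L)}.$$

The weights $w_j/L$ sum to at most one at each label. The weighted arithmetic–geometric mean inequality therefore gives

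$$X(y)\le1+\sum_{j:\,y\in S_j}\frac{w_j}L\Big(\sqrt{U_j(y)/P(y\mid S_j)}-1\Big).$$

Taking expectations, $E_PX\le1-\bar H/L+2/m$, where $\bar H$ is the supremum of $H$ over the cell.

If the cell contains a $\theta$ satisfying the hypothesis, then $\prod_iX(y^i)\ge e^{-1/2}$. By Markov's inequality, this has probability at most $\exp(5/2-m\bar H/L)$. A union bound shows that, with probability at least $1-\alpha$, every such $\theta$ has $H(\theta)\le L(\log(J/\alpha)+5/2)/m$. ∎

## 5. Choosing Sub-objectives

Theorem 3 suggests judging an objective by the product of its calibration constant and $L$, which does not change when the weights are rescaled. We now examine how small this product can be.

### 5.1. Small Sub-objectives

Let $\Delta$ be the largest number of labels adjacent to one label. Since $\sum_{b\ne a}W_{ab}\le(k-1)L$ for every $a$, we have $W\le(k-1)L/\Delta$. Corollary 1 then gives

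$$KL\ge\Delta/(k-1).$$

In MRF and matroid models, $C_{\rm adj}$ attains this bound. It is therefore optimal among pairwise objectives.

On a binary chain, $C_{\rm adj}$ flips intervals, and $\Delta=n(n+1)/2$. In a matroid, $\Delta\le n(R-n)$. In both cases, a concave objective with polynomially many terms per example has polynomial sample complexity at all parameter values.

On a square grid, the first column and the odd rows, together with any subset of the other nodes, form a connected set. Hence $\Delta\ge2^{(1/2-o(1))n}$. The resulting obstruction already appears at moderate couplings.

**Lemma 5.** *In a binary pairwise MRF without forbidden values, let $K_\beta$ be the calibration constant with all parameters restricted to $[0,\beta]$, where $\beta>0$. Then*

$$K_\beta L\ge\Big(\frac{k-1}\Delta+4ne^{-\beta}\Big)^{-1}.$$

*Proof.* Choose adjacent $a,b$ with $W_{ab}=W$, and a spanning tree of their disagreement set. Give reward $\beta$ to each tree edge for agreeing with $a$ or $b$, and to each node outside the tree for agreeing with $a$. Under the resulting $Q$, these $n-1$ events are independent, and each fails with probability at most $e^{-\beta}$. If none fails, the label is $a$ or $b$.

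Let $h$ be the value of one node of the tree. By symmetry, $\mathrm{Var}_Q(h)=1/4$. If $S_j$ contains both $a$ and $b$, then $\mathrm{Var}_{Q|S_j}(h)\le1/4$. Otherwise, $\mathrm{Var}_{Q|S_j}(h)\le Q(S_j\setminus\{a,b\})$. The sum in (2) is therefore at most $W/4+Lne^{-\beta}$. ∎

### 5.2. Large Sub-objectives

An exponentially large sub-objective can still be tractable, for example by dynamic programming. This does not avoid the obstruction.

**Corollary 4.** *Suppose that binary pairwise MRFs on square grids have objectives with $K,L\le2^{p(n)}$ for a polynomial $p$. Suppose also that, for integer $\theta$, the loss $\ell(\theta;y)$ can be computed within additive error one in polynomial time. Then $\mathrm P=\mathrm{NP}$.*

*Proof.* Let $\theta$ be integral. If $y$ has maximum score, then $\ell(t\theta;y)\le Ln$ for all $t>0$. If not, then (3) gives $\ell(t\theta;y)\ge t/K$. Taking $t=2^{p(n)}(2^{p(n)}n+3)$, we can test whether $y$ is optimal.

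If it is not, visit the nodes in turn. Freeze each at its value in $y$, using a large unary reward, provided that $y$ remains non-optimal. At the end, some better label agrees with $y$ on the frozen nodes, and it must differ from $y$ on all the others. So we have found it.

When $\theta$ is polynomially bounded, polynomially many such improvements reach an optimum. Finding one is NP-hard on planar graphs (Barahona, 1982). It is therefore NP-hard on grids, by embedding a planar graph as a grid minor and tying each branch set together with strong couplings. ∎

### 5.3. Other Label Spaces

Corollary 1 applies to all models with distinct 0/1 feature vectors, and one might expect the same of Theorem 2. This fails by an exponential factor.

**Theorem 4.** *For each $r\ge1$, there is a model with distinct feature vectors in $\{0,1\}^{1024r}$ for which $K(C_{\rm adj})\ge4^r$, although $W=1$.*

*Proof.* For a linear subspace $E\subseteq\mathbb F_2^{10}$, let $x_E\in\{0,1\}^{1024}$ be the indicator of its complement. Let $\mathcal A$ consist of the vectors with $\dim E=9$, and $\mathcal B$ of those with $\dim E=5$. Then $|\mathcal A|<2^{10}$. Counting graphs of linear maps $\mathbb F_2^5\to\mathbb F_2^5$ gives $|\mathcal B|\ge2^{25}$.

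Take $\mathcal Y=\{0\}\cup\mathcal A^r\cup\mathcal B^r$ and $f(y)=y$. A five-dimensional subspace $E$ lies in 31 hyperplanes, and each point outside $E$ is outside exactly 16 of them. So $\frac{16}{31}x_E$ is a convex combination of vectors in $\mathcal A$. Taking products, $\frac{16}{31}b\in\mathrm{conv}(\mathcal A^r)$ for every $b\in\mathcal B^r$. No such $b$ is therefore adjacent to $0$.

Choose all coordinates of $\theta$ equal, so that $e^{\theta^Ta}=2^{-12r}$ for $a\in\mathcal A^r$. Each $b\in\mathcal B^r$ has fewer than twice as many ones as $a$, so $e^{\theta^Tb}\ge2^{-24r}$. It follows that

$$-\log P_\theta(0)\ge\log(1+2^r)>1,\qquad\ell(\theta;0)\le2^{10r}\,2^{-12r}=4^{-r}.$$

Now apply (3). ∎

## 6. The Two-Parameter Chain

When parameters are tied, far fewer comparisons may suffice. We apply Theorem 1 to the example of Vickrey et al. (2010): a binary chain with one bias parameter and one affinity parameter. Their *Simple Contrastive* objective adds the pair $\{0^n,1^n\}$ to PL. Their experiment has $n=10$.

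**Corollary 5.** *Let $n\ge4$. PL is not uniformly calibrated on this model. Simple Contrastive is uniformly calibrated if and only if $n$ is even. For odd $n$, it becomes so after adding the pair of alternating labels.*

*Proof.* After an affine change, the feature vector is $(p,d)$, where $p$ counts ones and $d$ counts disagreeing neighbors. The row $d=0$ consists of $(0,0)$ and $(n,0)$. For $1\le d\le n-1$, row $d$ consists of the integer points with $\lceil d/2\rceil\le p\le n-\lceil d/2\rceil$.

The two points of the bottom row can be ranked first and second, and PL does not link them. For odd $n$, the top row also has exactly two points, realized only by the alternating labels. Simple Contrastive does not link these. This proves the negative statements.

For the positive statements, we show that under any generic $\theta$, every point but the best is linked to a better one. This is automatic for a point with links in two opposite directions.

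First consider a row with $1\le d\le n-2$. Any two consecutive values $p,p+1$ in it are attainable with the same first symbol. The label with $p$ ones then has a run of at least two zeros. Flipping a zero of that run next to a one links $(p,d)$ to $(p+1,d)$. So all interior points of rows have opposite links.

By symmetry, only the left ends of the rows remain.

- The points $v_i=(i,2i)$, for $0\le2i<n$, are realized by $(01)^i0^{n-2i}$. Consecutive ones differ by one flip. So all but the first and last have opposite links.
- The point $(i,2i-1)$, for $2\le2i\le n$, is realized by $(10)^i0^{n-2i}$. Flipping the first node moves it by $(-1,-1)$. If $2i<n$, flipping the last node moves it by $(1,1)$.

This leaves $v_0$, the last $v_i$, their mirror images, and, for even $n$, the apex $(n/2,n-1)$. These are the vertices of the marginal polygon. Each has a link along both of its sides: the flips above supply the slanted sides, and the added pairs supply the horizontal ones. At a non-optimal vertex, one of the two sides improves the score. ∎

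## 7. Discussion and Related Work

Vickrey et al. (2010) and Kanamori & Takenouchi (2017) obtain consistency from connectivity of the comparisons. Liang & Jordan (2008) and Marlin & de Freitas (2011) compare asymptotic variances at a fixed parameter. Bradley & Guestrin (2012) give sample bounds for composite likelihood in terms of curvature at the true parameter, and Pukdee et al. (2026) use a ratio similar to (2) for preference learning. Theorem 1 determines when the ratio in (2), and its nonlinear counterpart, stay bounded over a whole model.

Koehler et al. (2023) is the closest work on the learning side. For PL, our constants are their restricted and unrestricted tensorization constants, maximized over the model. Bounds on these constants and their block versions are known under weak dependence or spatial mixing (Caputo et al., 2015; Caputo & Parisi, 2021). They are also known for graphs with small separators, with constants that depend on the potentials (Chen, 2023). Corollary 1 shows that some dependence on the potentials is unavoidable for any system of proper blocks on a connected graph. Corollary 2 removes it, with the optimal constant, by using connected changes instead.

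The proof of Lemma 4 combines several known ideas. Exchanging a disagreement component between two copies of an MRF goes back to van den Berg (1993). Related exchanges give edge expansion for several families of polytopes (Kaibel, 2004) and weak Poincaré inequalities at low temperature (Galanis & Štefankovič, 2026). Induction on coordinates with a coupling of the conditional laws is used for entropy inequalities by Hermon & Salez (2023). Ordentlich & Polyanskiy (2022) show that the contraction coefficient of a channel over all inputs is determined by pairs of inputs. Corollary 3 shows that for MRF reference measures, adjacent pairs suffice up to a factor of $n$. The matroid case rests on the theorem of Cryan et al. (2021).

Our lower bounds concern the regret of static objectives. They do not apply to objectives built from the data or from the current parameters, such as contrastive constraint generation, and they give a reason to prefer those methods on grids. One question remains open even in the static case. The model in Theorem 4 has exponentially large degree $\Delta$, and we do not know whether $K(C_{\rm adj})$ is bounded by a polynomial in $R$ and $\Delta$ for all models with 0/1 features.
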